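# THE NUMBER OF LOCAL MINIMA OF THE COVARIANCE DETERMINANT

Claude

*Autonomous unpublished manuscript*

Fix the dimension $k\ge2$ and the retained fraction of the data, and put $d=k(k+3)/2-1$. Data sets of size $n$ are constructed on which the minimum covariance determinant (MCD) criterion has at least $n^d/(\log n)^C$ local minima. The exponent $d$ is best possible if minima which differ by less than the effect of one observation are not counted separately. For a sample from any fixed density, the number of all local minima is $O_p(n^{d/2})$. For the uniform distribution on a ball, this order is attained with probability bounded away from zero.

## 1. Introduction

Consider points $x_1,\dots,x_n$ in $\mathbb R^k$, and fix $k\ge2$ and $0<\gamma<1$. A subset $S$ of $\{1,\dots,n\}$ of size $s=[n\gamma]$ has mean and covariance

$$m(S)=\frac1s\sum_{i\in S}x_i,\qquad \Sigma(S)=\frac1s\sum_{i\in S}(x_i-m(S))(x_i-m(S))^T.$$

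The MCD estimator of Rousseeuw (1984) minimizes the determinant $|\Sigma(S)|$. Butler, Davies and Jhun (1993) call $S$ a *local minimum* if no exchange of one of its points for an outside point lowers the determinant. We ask how many local minima there can be, counting only subsets with $|\Sigma(S)|>0$. The answers involve the number of location and shape parameters,

$$d=k(k+3)/2-1.$$

Theorem 2 of Butler, Davies and Jhun shows that an ellipsoid separates each local minimum from the other points. For distinct data points this leaves $O(n^{d+1})$ candidates, and their enumeration underlies the exact algorithm of Bernholt and Fischer (2004). The algorithms of Hawkins (1994) and Rousseeuw and Van Driessen (1999) search locally instead. Local minimality is a much stronger requirement than separability, since the ellipsoid must have the center and shape of the points it contains. One might therefore hope that it leaves far fewer candidates. Krivulin (1992) counted the local minima of the least median of squares criterion, but we know of no published lower bound for the MCD in fixed dimension.

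In Section 2 we show that in the worst case local minimality saves at most one factor of $n$, apart from logarithms. We construct data for which every location and shape in a fixed open set is within $(\log n)^C/n$ of those of a local minimum. Allowing exchanges of up to $j$ points, with $j\le n/(\log n)^{3k+3}$, still leaves $(n/j)^d/(\log n)^C$ minima.

Section 3 gives the upper bound $O(n^d)$ for arbitrary data, when the local minima counted must differ by more than the leverage of a single observation. For this count the exponent is therefore exactly $d$. If arbitrarily close minima are counted separately, we place the exponent only between $d$ and $d+1$. An exponent above $d$ would require point sets in $\mathbb R^{d+1}$ with polynomially more linearly separable $s$-subsets than those of Tóth (2001).

Section 4 shows that random sampling halves the exponent. The bound $O_p(n^{d/2})$ holds for every density, and it cannot be improved even among nonincreasing elliptical densities. No moments are needed, which also removes the second moment condition that Butler, Davies and Jhun mention for the consistency of local minima when $k\ge2$. Example 1 shows that for $\gamma=1/2$ the worst case can be produced by replacing 3% of a bivariate normal sample.

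## 2. Data with many local minima

The letters $c$ and $C$ denote positive constants which may change from line to line. Put

$$z_i=(1,x_i^T)^T,\qquad M(S)=\sum_{i\in S}z_iz_i^T,\qquad h_{il}=z_i^TM(S)^{-1}z_l .$$

Then $|M(S)|=s^{k+1}|\Sigma(S)|$ and

$$sh_{il}=1+(x_i-m(S))^T\Sigma(S)^{-1}(x_l-m(S)).$$

By the usual rank two updating formula, replacing $L$ copies of $x_i$ by $L$ copies of $x_l$ multiplies the determinant by

$$1+L(h_{ll}-h_{ii})-L^2(h_{ii}h_{ll}-h_{il}^2).\tag{2.1}$$

We use the separating ellipsoid property in the following known form; compare Hawkins and Olive (1999) and Cator and Lopuhaä (2012).

**LEMMA 1.** *If $S$ is a local minimum, $i\in S$ and $l\notin S$, then $h_{ii}\le h_{ll}$. The inequality is strict if $x_i\ne x_l$.*

PROOF. Apply the Cauchy–Schwarz inequality to (2.1) with $L=1$. □

Let $\tau(S)=\max_{i\in S}h_{ii}$. As $\sum_{i\in S}h_{ii}=k+1$, we have $(k+1)/s\le\tau(S)\le1$. For positive definite matrices, let $\rho(M,M')$ be the largest absolute value of the logarithm of an eigenvalue of $M^{-1}M'$. This metric is invariant under congruence and is equivalent to Euclidean distance on compact sets. We call $S$ and $S'$ *distinguishable* if

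$$\rho(M(S),M(S'))>\min(\tau(S),\tau(S')).$$

Deleting the most outlying point of $S$ moves $M(S)$ by $-\log(1-\tau(S))\ge\tau(S)$. Subsets which are not distinguishable thus differ by less than the effect of one observation.

Let $\Theta$ be the $d$-dimensional set of pairs $\theta=(m,\Gamma)$, with $m\in\mathbb R^k$ and $\Gamma$ positive definite of trace $k$. Put $\theta_0=(0,I_k)$. Write $\Sigma(S)=\lambda(S)\Gamma(S)$ with $\theta(S)=(m(S),\Gamma(S))\in\Theta$, and set

$$q_\theta(x)=|\Gamma|^{1/k}(x-m)^T\Gamma^{-1}(x-m),\qquad V(S)=k|\Sigma(S)|^{1/k}.$$

The volume of $\{q_\theta\le R\}$ does not depend on $\theta$. The arithmetic–geometric mean inequality for the eigenvalues of $\Gamma^{-1}\Sigma(S)$ gives

$$\frac1s\sum_{i\in S}q_\theta(x_i)\ge V(S)+c\|\theta-\theta(S)\|^2,\tag{2.2}$$

with equality at $\theta=\theta(S)$. Here $c$ is uniform when $\theta$, $\theta(S)$ and $\log\lambda(S)$ range over compact sets. This is the familiar representation of the MCD as a trimmed sum of squares [see Agulló, Croux and Van Aelst (2008)]. We write

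$$F(\theta)=\min_S\frac1s\sum_{i\in S}q_\theta(x_i).$$

Our data will make $F$ almost constant while forcing each step of a suitable descent to be large. The descent must then stop almost at once, wherever it starts.

A spherical $t$-design is a finite set of unit vectors over which every polynomial of degree at most $t$ has the same average as over the sphere. Bondarenko, Radchenko and Viazovska (2015) proved that there are $t$-designs in $\mathbb R^k$ with at most $Ct^{k-1}$ points and mutual distances at least $c/t$. For $k=2$ a regular polygon will do. Take such a design $u_1,\dots,u_J$ with $t=2\lceil\log n\rceil$.

Let $j$ be an integer with

$$1\le j\le n/(\log n)^{3k+3},\tag{2.3}$$

and put $L=j\lceil(\log n)^3\rceil$ and $\Delta=LJ/s$. Fix $0<y_-<1<y_+<1/\gamma$. Let $y_0$ and $y_1$ be the smallest and largest elements of $1+\Delta\mathbb Z$ in $[y_-,y_+]$. The data consist of:

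(a) any $sy_0$ points in the ball $\|x\|^k\le y_0$ which have the mean and covariance of the uniform distribution on that ball;

(b) a *block* of $L$ copies of $y^{1/k}u_a$, for each $a\le J$ and each $y=y_0+\Delta/2,\ y_0+3\Delta/2,\dots,y_1-\Delta/2$;

(c) any $n-sy_1$ points with $\|x\|^k\ge y_1$.

For (a) one can put $[sy_0/2k]$ points on each coordinate half-axis, at a suitable common distance, and the rest at the origin. The unit ball contains exactly $s$ points. Their mean is $0$ and their covariance tends to $I_k/(k+2)$. Constants in this section depend only on $k$, $\gamma$ and $y_\pm$.

**LEMMA 2.** *There is a neighborhood $U_0$ of $\theta_0$, not depending on $n$, on which uniformly*

$$F(\theta)=\frac{k}{k+2}+O(\Delta^2).$$

PROOF. Take $\eta>0$ small, with $y_-^{2/k}<1-4\eta$ and $1+4\eta<y_+^{2/k}$. Choose $U_0$ so small that, for $\theta\in U_0$:

- $|q_\theta(x)-\|x\|^2|\le\eta/2$ when $\|x\|^k\le y_+$;
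- $q_\theta$ increases along rays from the origin, at a rate bounded below, when $\|x\|^k\ge y_-$.

For large $n$ we then have $q_\theta\le1-3\eta$ at the points (a) and $q_\theta\ge1+3\eta$ at the points (c).

We claim that, for $|R-1|\le\eta$,

$$\frac1s\sum_{i=1}^n(R-q_\theta(x_i))_+=\frac1\omega\int(R-q_\theta(x))_+\,dx+O(\Delta^2)=\frac{2R^{1+k/2}}{k+2}+O(\Delta^2),\tag{2.4}$$

where $\omega$ is the volume of the unit ball. The second equality is a change of variables.

On the ball in (a) the integrand is a quadratic polynomial, so the points (a) reproduce that part of the integral exactly. The points (c) contribute nothing.

For a unit vector $u$, let $g_u(y)=(R-q_\theta(y^{1/k}u))_+$. This function is Lipschitz on $[y_0,y_1]$, and its derivative has uniformly bounded variation. By the midpoint rule, the points (b) contribute

$$\frac1J\sum_{a=1}^JG(u_a)+O(\Delta^2),\qquad G(u)=\int_{y_0}^{y_1}g_u(y)\,dy.$$

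The remaining part of the integral in (2.4) is the average of $G$ over the sphere. To compare the two averages, write

$$q_\theta(ru)-R=r^2-1+\alpha_2r^2+\alpha_1r+\alpha_0 .$$

The $\alpha_i$ are polynomials of degree at most 2 in $u$, and they are uniformly small if $\eta$ and $U_0$ are. The root near $r=1$ is analytic in $\alpha=(\alpha_0,\alpha_1,\alpha_2)$. Hence $G(u)=H(\alpha)$, where $H$ is analytic and uniformly bounded on a fixed complex polydisc about $0$.

Take $\eta$ and $U_0$ so small that $e^2\alpha$ always lies in this polydisc. By Cauchy's estimate, the Taylor polynomial of $H$ of degree $\lceil\log n\rceil$ then has error $O(n^{-2})=O(\Delta^2)$. It has degree at most $t$ in $u$, so the design averages it exactly. This proves (2.4).

Finally,

$$F(\theta)=\max_R\Big\{R-\frac1s\sum_{i=1}^n(R-q_\theta(x_i))_+\Big\}.$$

The maximum is attained at the $s$th smallest of the $q_\theta(x_i)$, which is within $\eta$ of 1 for large $n$. As $R-2R^{1+k/2}/(k+2)$ has its maximum $k/(k+2)$ at $R=1$, the lemma follows. □

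Call $S$ a *$j$-minimum* if every exchange of between 1 and $j$ points strictly increases $|\Sigma(S)|$. Every $j$-minimum is a local minimum.

**THEOREM 1.** *There are $c>0$ and a fixed neighborhood $U$ of $\theta_0$ such that the following holds for all large $n$, all $j$ satisfying (2.3) and all data of the form* (a)–(c). *With $\varepsilon_n=j(\log n)^{2k+4}/n$:*

(i) *for every $\theta\in U$ there is a $j$-minimum $S$ with $\|\theta(S)-\theta\|<\varepsilon_n$;*

(ii) *there are at least $c\,\varepsilon_n^{-d}$ pairwise distinguishable $j$-minima.*

*Both statements persist under sufficiently small perturbations, so the data may be taken in general position.*

PROOF. Call a subset of size $s$ *admissible* if it consists of the points (a) and an initial run of whole blocks on each ray. Given $\theta\in U$, let $S_0$ consist of $s$ points with the smallest values of $q_\theta$. Since $L$ divides $s-sy_0$, ties can be broken so that $S_0$ is admissible.

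Take $U$ small, with closure in $U_0$. Then $S_0$ differs from the set of points in the unit ball by only a small fraction. Hence $\Sigma(S_0)$ is near $I_k/(k+2)$ and $\theta(S_0)\in U_0$.

Every $S$ with $\theta(S)\in U_0$ satisfies

$$V(S)\ge F(\theta(S))\ge\frac{k}{k+2}-C\Delta^2.\tag{2.5}$$

On the other hand, (2.2) gives $V(S_0)+c\|\theta-\theta(S_0)\|^2\le F(\theta)$. By Lemma 2 and (2.5),

$$V(S_0)\le\frac{k}{k+2}+C\Delta^2,\qquad\|\theta(S_0)-\theta\|\le C\Delta.\tag{2.6}$$

We now descend from $S_0$. For the current subset $S$, define

$$g(S)=\min_{l\notin S}h_{ll}-\max_{i\in S}h_{ii}.$$

Stop if

$$g(S)\ge c_1L/(s\log n)^2,\tag{2.7}$$

where $c_1$ is specified below. Otherwise exchange the block of a maximizing $i$ for the block of a minimizing $l$.

Let $T=\lceil C_1(J\log n)^2\rceil$ with $C_1$ large. In $T$ steps the mean and covariance move by $O(TL/s)$ and the ends of the runs move by $O(T\Delta)$. Both quantities are $O(1/\log n)$ by (2.3). During these steps, therefore:

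- $\theta(S)$ stays in $U_0$;
- the eigenvalues of $M(S)/s$ stay between positive constants;
- the blocks on either side of the end of each run satisfy $|\|x\|^2-1|\le2\eta$.

Now $h_{ii}$ is an increasing affine function of $q_{\theta(S)}(x_i)$. So the maximizing $i$ belongs to the last block of a run, and the minimizing $l$ to the first block after a run.

If these blocks lie on the same ray, then $g(S)\ge c\Delta/s=cLJ/s^2$, and (2.7) holds for large $n$. If they lie on different rays, the exchange preserves admissibility and $\|x_i-x_l\|\ge c/\log n$. In that case

$$h_{ii}h_{ll}-h_{il}^2\ge\frac{c}{s^2}\big(\|z_i\|^2\|z_l\|^2-(z_i^Tz_l)^2\big)\ge\frac{c}{s^2}\|x_i-x_l\|^2\ge\frac{2c_1}{(s\log n)^2},$$

which defines $c_1$.

By (2.1), each exchange that is carried out multiplies the determinant by at most

$$1-c_1\Big(\frac{L}{s\log n}\Big)^2=1-\frac{c_1\Delta^2}{(J\log n)^2}.$$

But (2.5) and (2.6) allow $V$ to fall by only $O(\Delta^2)$ in total. If $C_1$ is large, the descent therefore stops in fewer than $T$ steps. The final subset $S$ satisfies (2.7) and

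$$\|\theta(S)-\theta\|\le C(\Delta+TL/s)\le Cj(\log n)^{2k+3}/n<\varepsilon_n .$$

Next we show that $S$ is a $j$-minimum. Exchange $j'$ points, $1\le j'\le j$. Multiply each incoming $z_l$ by a factor in $(0,1]$ so that its value of $h_{ll}$ becomes $\min_{l\notin S}h_{ll}=O(1/s)$. This can only lower the new determinant. The resulting matrix is $M(S)^{1/2}(I+B)M(S)^{1/2}$, where $\operatorname{tr}B\ge j'g(S)$ and $\|B\|\le Cj'/s\le1/2$. Hence, for large $n$,

$$\log|I+B|\ge\operatorname{tr}B-\operatorname{tr}B^2\ge\frac{j'}{s^2}\,(c_1j\log n-Cj')>0.$$

This proves (i).

Apply (i) at the points of a grid of mesh $3\varepsilon_n$ in $U$. We obtain at least $c\varepsilon_n^{-d}$ subsets whose parameters are more than $\varepsilon_n$ apart. Their matrices $M(S)/s$ lie in a fixed compact set of positive definite matrices, so their mutual $\rho$-distances are at least $c\varepsilon_n$. Since $\tau(S)=O(1/n)$ for each of them, (ii) follows.

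The conclusions involve only finitely many subsets, and the inequalities hold with room to spare. They therefore survive small perturbations. □

## 3. An upper bound for arbitrary data

The data are now unrestricted, so local minima may occur on many different scales. We first bound the number of scales, using the Cauchy–Binet formula as in volume sampling. Constants in this section depend only on $k$.

**LEMMA 3.** *Let $\tau\le1$ be a power of 2. The matrices $M(S)$ with $\tau(S)\le\tau$ can be covered by at most $C(n\tau)^{k+1}$ balls of $\rho$-radius 1.*

PROOF. Let $\mathcal S$ be a maximal family of such subsets whose matrices are more than 1 apart. It suffices to bound the size of $\mathcal S$.

Fix $S\in\mathcal S$ and abbreviate $h_{ii}$ to $h_i$. For a tuple $(i_0,\dots,i_k)\in S^{k+1}$, let $D$ be the determinant of the unit vectors $w_a=h_{i_a}^{-1/2}M(S)^{-1/2}z_{i_a}$. The Cauchy–Binet formula and the identity $\sum_Sh_i=k+1$ give

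$$\sum D^2h_{i_0}\cdots h_{i_k}=(k+1)!,\qquad\sum h_{i_0}\cdots h_{i_k}=(k+1)^{k+1},$$

both sums being over all tuples. Call a tuple *good* for $S$ if $D^2\ge(k+1)!/(2(k+1)^{k+1})$. As $D^2\le1$,

$$\sum_{\text{good}}h_{i_0}\cdots h_{i_k}\ge1.\tag{3.1}$$

For a good tuple, $\sum_aw_aw_a^T$ has trace $k+1$ and determinant $D^2$, so its eigenvalues lie between positive constants. Let $t_a\le\tau$ be the power of 2 with $t_a/2<h_{i_a}\le t_a$. Then $M(S)$ is within a bounded $\rho$-distance of

$$\sum_{a=0}^kt_a^{-1}z_{i_a}z_{i_a}^T .$$

By congruence invariance, a ball of bounded radius contains at most $C$ points with mutual distances above 1. A given tuple with given $t_0,\dots,t_k$ therefore arises from at most $C$ members of $\mathcal S$. Summing (3.1) over $\mathcal S$ gives

$$\#\mathcal S\le Cn^{k+1}\sum_{t_0,\dots,t_k\le\tau}t_0\cdots t_k\le C(n\tau)^{k+1}.\qquad\square$$

**THEOREM 2.** *For any $n$ points in $\mathbb R^k$, $k\ge2$, a family of pairwise distinguishable local minima has at most $Cn^{k+1}s^{d-k-1}\le Cn^d$ members.*

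PROOF. Consider the members with $\tau/2<\tau(S)\le\tau$ whose matrices lie in one ball of Lemma 3. All the $M(S)$ lie in the affine space of symmetric matrices with first entry $s$, which has dimension $d+1$. The functional $M\mapsto\operatorname{tr}(M(S)^{-1}M)$ is not constant on this space. By Lemma 1, it is minimized over all subsets of size $s$ at $M(S)$.

Apply the congruence which takes the center of the ball to the identity. The matrices under consideration become points in a bounded part of $\mathbb R^{d+1}$, at least $c\tau$ apart. Each has a supporting hyperplane with all the others on one side.

Classify the points by the position and sign of the coordinate of largest modulus of the outer unit normal. Within a class, the two supporting inequalities for a pair of points show that this coordinate is a Lipschitz function of the other $d$, with constant $\sqrt{d+1}$. Each class thus has at most $C\tau^{-d}$ points.

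The whole family therefore has at most $C\sum_\tau(n\tau)^{k+1}\tau^{-d}$ members, where $\tau$ runs over the powers of 2 in $[1/s,1]$. Since $d>k+1$ for $k\ge2$, the theorem follows. □

## 4. Random samples

Now let the data be independent observations $X_1,\dots,X_n$ from a fixed distribution $P$ with a density. Constants may depend on $P$. We use the uniform strong laws for slabs and ellipsoids [Pollard (1984), Chapter 2].

**LEMMA 4.** *There are compact sets $K\subset\Theta$ and $\Lambda\subset(0,\infty)$ such that, almost surely for all large $n$, every local minimum has $\theta(S)\in K$ and $\lambda(S)\in\Lambda$, and its points lie in a fixed ball.*

PROOF. Since $P$ has a density, there is an $\eta>0$ such that every slab of width $2\eta$ has probability below $\gamma/4$. Eventually no such slab contains $s/2$ observations. All eigenvalues of every $\Sigma(S)$ are then at least $\eta^2/2$.

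Let $S$ be a local minimum and let $D(x)$ be the Mahalanobis distance of $x$ from $m(S)$ with respect to $\Sigma(S)$. Choose $b$ with $P(\|x\|\le b)>\max(\gamma,1-\gamma/2)$. Eventually this ball contains an observation outside $S$. Since $D^2$ has average $k$ over $S$, it also contains a point of $S$ with $D^2\le2k$. By Lemma 1, every point of $S$ satisfies

$$D\le r_0=\sqrt{2k}+2\sqrt2\,b/\eta .$$

Let $\sigma^2$ be the largest eigenvalue of $\Sigma(S)$, with unit eigenvector $w$. The numbers $Y_i=w^T(X_i-m(S))/\sigma$, $i\in S$, have variance 1 and are bounded by $r_0$. Choose $b'$ so that eventually at most $s/(8r_0^2)$ observations have norm above $b'$. Then

$$1=\frac1{2s^2}\sum_{i,l\in S}(Y_i-Y_l)^2\le\frac{2b'^2}{\sigma^2}+\frac12 .$$

Thus $\sigma\le2b'$ and $\|m(S)\|\le b+\sqrt{2k}\,\sigma$. □

By Lemma 4 and the uniform strong law, any limit of separating ellipsoids of local minima has probability $\gamma$, and its center and shape are its own mean and covariance. For a strictly decreasing elliptical density, Lemma 3 of Butler, Davies and Jhun identifies this ellipsoid. All local minima are then consistent for location and shape, with no moment assumption.

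To count local minima we use a formula of Kac–Rice type; see Wang, Díaz and Jiang (2026) for such formulas in other nonsmooth problems. Ours comes from integrating over observations which lie well inside all the ellipsoids concerned.

Let $S_n(\theta)$ index the $s$ smallest of the $q_\theta(X_i)$, and let $R_n(\theta)$ be the $s$th smallest value. A bounded Borel set $B$ is a *core* for a compact set $U\subset\Theta$ if $P(B)>0$, the density is bounded on $B$, and for some $t$

$$\sup_{\theta\in U,\ x\in B}q_\theta(x)\le t,\qquad\sup_{\theta\in U}P(q_\theta\le t)<\gamma .$$

Since $q_\theta(X)$ has a continuous distribution, every point of $\Theta$ has a compact neighborhood with a core.

Let $I=\{i:X_i\in B\}$ and $\nu=\#I$. Let $\mathcal F$ be generated by $I$ and the $X_i$, $i\notin I$. Let $A_n$ be the event that $\nu\ge nP(B)/2$ and $R_n(\theta)>t$ for all $\theta\in U$. Then $A_n\in\mathcal F$ and $\Pr(A_n)\to1$. On $A_n$, the sets $S_n(\theta)$, $\theta\in U$, contain $I$ and are $\mathcal F$-measurable.

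Given $\mathcal F$, the vector $W=\sum_{i\in I}(X_i,X_iX_i^T)\in\mathbb R^{d+1}$ is a sum of $\nu$ bounded i.i.d. terms. A sum of $k+2$ such terms has a bounded density. Indeed, $P$ restricted to $B$ is dominated by a multiple of the standard normal law, and for that law the assertion follows from the normal and Wishart densities.

The local limit theorem [Bhattacharya and Ranga Rao (1976), Theorems 19.1 and 19.2] now shows that the conditional density $p_\nu$ of $W$ satisfies

$$\sup_y\,(1+\|y\|^3)\,\big|\nu^{(d+1)/2}p_\nu\big(E(W\mid\mathcal F)+\sqrt\nu\,y\big)-\varphi(y)\big|\to0\tag{4.1}$$

as $\nu\to\infty$, where $\varphi$ is a nondegenerate normal density. For $\theta=(m,\Gamma)$ put

$$w_n(\theta,\lambda)=s(m,\lambda\Gamma+mm^T)-\sum_{i\in S_n(\theta)\setminus I}(X_i,X_iX_i^T).$$

**LEMMA 5.** *For a Borel set $\Lambda\subset(0,\infty)$, let $N(U,\Lambda)$ be the number of local minima with $\theta(S)\in U$ and $\lambda(S)\in\Lambda$. For large $n$, on $A_n$,*

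$$E(N(U,\Lambda)\mid\mathcal F)=c_ks^{d+1}\int_U\int_\Lambda\chi_n(\theta,\lambda)\,p_\nu(w_n(\theta,\lambda))\,\lambda^{d-k}\,d\lambda\,d\theta .$$

*Here $c_k>0$, and $\chi_n(\theta,\lambda)$ is the conditional probability that $S_n(\theta)$ is a local minimum, given $\mathcal F$ and $W=w_n(\theta,\lambda)$.*

PROOF. For a fixed $S\supset I$, we have $(\theta(S),\lambda(S))=(\theta,\lambda)$ exactly when

$$W=s(m,\lambda\Gamma+mm^T)-\sum_{i\in S\setminus I}(X_i,X_iX_i^T).$$

The right side is a one-to-one function of $(\theta,\lambda)$ with Jacobian $c_ks^{d+1}\lambda^{d-k}$. Change variables and sum over $S$. By Lemma 1, only $S=S_n(\theta)$ can contribute at a given $\theta$. □

**THEOREM 3.** *Let $k\ge2$, let $P$ have a density, and let $N_n$ be the number of all local minima.*

(i) *$N_n=O_p(n^{d/2})$.*

(ii) *Suppose the density is constant on a ball of probability greater than $\gamma$. Then there is a $c>0$ such that, for all large $n$, with probability at least $c$ there are at least $cn^{d/2}$ pairwise distinguishable local minima.*

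PROOF. As $\lambda$ varies, $w_n(\theta,\lambda)$ moves along a line at speed at least $cs$. By (4.1), on $A_n$,

$$\int p_\nu(w_n(\theta,\lambda))\,d\lambda\le Cn^{-d/2-1}.$$

Lemma 5 gives $E(N(U,\Lambda)1_{A_n})\le Cn^{d/2}$ for compact $\Lambda$. Cover the set $K$ of Lemma 4 by finitely many neighborhoods with cores. Markov's inequality then proves (i).

For (ii), we may assume by affine invariance that $P(\|x\|\le1)=\gamma$ and that the density is constant on $\|x\|^2\le1+4\eta$, where $0<\eta\le1/10$. Let $U$ be a small closed ball about $\theta_0$, so that the density is constant on $\{q_\theta\le1+3\eta\}$ for $\theta\in U$. Take $B=\{\|x\|\le1/2\}$ and $t=1/2$.

Add to $A_n$ the requirement that $|R_n(\theta)-1|\le\eta$ on $U$. This event is still in $\mathcal F$, and its probability still tends to 1. Put $N=N(U,(0,\infty))1_{A_n}$.

Fix $\theta\in U$, and let $\lambda_\theta\Gamma$ be the covariance of the uniform law on $\{q_\theta\le1\}$. The set $S_n(\theta)$ differs from $\{i:q_\theta(X_i)\le1\}$ in $O_p(\sqrt n)$ indices. Hence

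$$w_n(\theta,\lambda_\theta)-E(W\mid\mathcal F)=O_p(\sqrt n).\tag{4.2}$$

The spacing between the $s$th and $(s+1)$st smallest of the $q_\theta(X_i)$, multiplied by $n$, has an exponential limit law. For any $C_0$ it therefore exceeds $C_0$ with probability bounded away from zero.

By (2.1), a subset is a local minimum if $h_{ii}^{-1}-h_{ll}^{-1}\ge1$ for all $i$ inside it and $l$ outside it. If $C_0$ is large, a spacing above $C_0/n$ thus forces $\chi_n(\theta,\lambda)=1$ on $A_n$ whenever $|\lambda-\lambda_\theta|\le n^{-1/2}$.

Together with (4.1) and (4.2), this shows that with probability bounded away from zero

$$\chi_n(\theta,\lambda)\,p_\nu(w_n(\theta,\lambda))\ge cn^{-(d+1)/2}\quad\text{for all }|\lambda-\lambda_\theta|\le n^{-1/2}.$$

Lemma 5 and Fatou's lemma now give $EN\ge cn^{d/2}$ for large $n$.

For the second moment, divide $U$ into cells by a grid of mesh $1/n$ and choose a point $\theta$ in each cell. Let $N_\theta$ be the contribution of that cell to $N$. The Appendix proves that, if $U$ is small enough,

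$$E(N_\theta N_{\theta'})\le Cn^{-d/2}(1+n\|\theta-\theta'\|)^{-d/2}.\tag{4.3}$$

Summation gives $EN^2\le Cn^d$ and $E\sum N_\theta^2\le Cn^{d/2}$. By the Paley–Zygmund and Markov inequalities, with probability bounded away from zero we have both $N\ge cn^{d/2}$ and $\sum N_\theta^2\le Cn^{d/2}$. The Cauchy–Schwarz inequality then shows that at least $cn^{d/2}$ cells are occupied.

By Lemma 4, with probability tending to 1 all local minima have $\tau(S)\le C/n$, and any two whose parameters are $C'/n$ apart are distinguishable. A fixed fraction of the occupied cells can be chosen this far apart. □

Under the hypothesis of (ii) the population MCD is not unique, as Cator and Lopuhaä (2012) remark for the uniform distribution.

**EXAMPLE 1.** Let $P$ be bivariate normal and $\gamma=1/2$. Standardize so that $P$ is spherical and the unit disc has probability $1/2$. Then $\|X\|^2\log2$ is standard exponential.

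Set aside the innermost $0.0295n$ observations. The others in the unit disc satisfy $\sum\|X_i\|^2=(0.2207\ldots+o_p(1))n$. When $y_-$ is near 1, condition (a) calls for a total near $n/4$. The points set aside must therefore be given a mean squared norm of about $0.993$, which is less than 1.

Take $y_\pm$ sufficiently near 1. Moving a further $O((y_+-y_-)n)$ observations creates the blocks (b) and gives (a) and (c) the right numbers of points. Put the free points of (a) on a regular polygon of the required radius. An affine map close to the identity, applied to this polygon, makes the moments in (a) exact.

Thus, with probability tending to 1, replacing 3% of the sample produces at least $cn^4/(\log n)^{32}$ local minima. Their locations and shapes become dense in a fixed neighborhood of the true values.

**EXAMPLE 2.** The algorithm of Rousseeuw and Van Driessen starts from subsets of $k+1$ points and stops at a subset satisfying the conclusion of Lemma 1. There are fewer than $n^{k+1}$ starts, whereas $d\ge k+2$. For the data of Theorem 1 with $j=1$, taken in general position, running every start to convergence reaches only a vanishing fraction of the local minima.

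## APPENDIX

PROOF OF (4.3). Define the $d$-dimensional vectors

$$\psi_\theta(x)=\big(x-m,\ (x-m)(x-m)^T-k^{-1}\|x-m\|^2\Gamma\big),\qquad\Psi_n(\theta)=\sum_{i\in S_n(\theta)}\psi_\theta(X_i).$$

Every subset $S$ satisfies $\sum_{i\in S}\psi_{\theta(S)}(X_i)=0$. Let $Y_\theta\ge1$ be the number of $i$ with $|q_\theta(X_i)-R_n(\theta)|\le C_2/n$.

Within a cell, $q_\theta$ and $\psi_\theta$ vary by $O(1/n)$ on bounded sets, and on $A_n$ so does $R_n(\theta)$. If $C_2$ is large, a local minimum counted by $N_\theta$ can therefore differ from $S_n(\theta)$ only in these $Y_\theta$ indices. Hence

$$N_\theta\le Z_\theta:=2^{Y_\theta}\,1\{\|\Psi_n(\theta)\|\le CY_\theta,\ |R_n(\theta)-1|\le\eta\}.$$

All expectations below are restricted to the event that $R_n(\theta)$ and $R_n(\theta')$ are both within $\eta$ of 1.

If $\xi_1,\dots,\xi_v$ are i.i.d. in $\mathbb R^d$, with $\|\xi_i\|\le C$ and covariance at least $cI_d$, then

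$$\sup_a\Pr\Big(\Big\|\sum\xi_i-a\Big\|\le y\Big)\le Cy^d(1+v)^{-d/2},\qquad y\ge1.\tag{A.1}$$

Indeed, the inequality of Esseen (1966) bounds the probability of a unit ball by a constant times the integral of the modulus of the characteristic function over a small fixed ball. On that ball the modulus is at most $\exp(-cv\|\cdot\|^2)$.

Applying (A.1) to the observations in the core gives

$$E(Z_\theta\mid\mathcal F)\le C3^{Y_\theta}(1+\nu)^{-d/2}.\tag{A.2}$$

Given $R_n(\theta)$, the variable $Y_\theta-1$ is a sum of two independent binomial variables with bounded means. All its exponential moments are therefore bounded. Also, a binomial variable $v$ satisfies $E(1+v)^{-p}\le C_p(1+Ev)^{-p}$.

Put $\delta=\|\theta-\theta'\|$. Since $Y_{\theta'}$ is $\mathcal F$-measurable on our event, (A.2) and Hölder's inequality prove (4.3) when $n\delta$ is bounded. From now on let $n\delta$ be large. We look for further observations which affect only one of $\Psi_n(\theta)$ and $\Psi_n(\theta')$.

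Use the coordinates $x=m+\sqrt r\,|\Gamma|^{-1/(2k)}\Gamma^{1/2}u$ with $\|u\|=1$, so that $r=q_\theta(x)$. The function $D=q_{\theta'}-q_\theta$ is $C\delta$-Lipschitz on bounded sets.

The oscillation of $D$ on each surface $\{q_\theta=r\}$, $|r-1|\le\eta$, is at least $8c_2\delta$ for some $c_2>0$. To see this, note that oscillation on the surface is a norm on quadratic polynomials modulo the span of $1$ and $q_\theta$. The center and normalized shape of a strictly convex quadratic are smooth functions of its coefficients, so $q_{\theta'}$ is at distance at least $c\delta$ from this span. Compactness makes the constants uniform.

Fix a finite cover of the unit sphere by small caps $H$, and define the *plates*

$$Q_H^\pm=\{x:\ u\in H,\ c_2\delta/2<\pm(r-R_n(\theta))<c_2\delta\}.$$

Call a plate *separating* if, throughout it, one of the functions $q_\theta-R_n(\theta)$ and $q_{\theta'}-R_n(\theta')$ is above $C_2/n$ and the other is below $-C_2/n$.

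There is always a separating plate. With $a=R_n(\theta')-R_n(\theta)$, we have $|D-a|\ge4c_2\delta$ at some point where $r=R_n(\theta)$. If the caps and $U$ are small, then for a cap $H$ containing the direction of that point, $D-a$ has constant sign and modulus at least $3c_2\delta$ on $Q_H^+\cup Q_H^-$. Now

$$q_{\theta'}-R_n(\theta')=(r-R_n(\theta))+(D-a).$$

So $Q_H^+$ is separating if the sign is negative, and $Q_H^-$ is separating if it is positive.

Fix a plate $Q$, and let $\nu_Q$ be the number of observations in it. Condition on $R_n(\theta)$, on the indices of the observations in $Q$, and on all observations outside $Q$. For small $U$ the density is constant on $Q$, so the observations in $Q$ are then independent and uniform on $Q$.

Moving observations within a separating plate changes neither $R_n(\theta)$ nor $R_n(\theta')$. The conditioning therefore determines whether $Q$ is separating. If it is, the conditioning also determines $Y_\theta$, $Y_{\theta'}$ and one of $\Psi_n(\theta)$, $\Psi_n(\theta')$. The other is a known vector plus a sum of $\nu_Q$ i.i.d. terms.

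As $U$ shrinks, the covariance of these terms approaches, uniformly, that of

$$\big(\sqrt r\,u,\ r(uu^T-I_k/k)\big),$$

with $r=R_n(\theta)$ and $u$ uniform on $H$. The coordinates of this vector are linearly independent spherical harmonics of degrees 1 and 2. Since $k\ge2$, no nonzero linear combination of them is constant on a cap. Thus (A.1) applies with uniform constants when $U$ is small.

Apply (A.1) on the event that $Q$ is separating, and then drop the indicator of this event. The variables $\nu_Q$, $Y_\theta$ and $Y_{\theta'}$ are $\mathcal F$-measurable, so (A.2) applies to the remaining factor $Z_\theta$ or $Z_{\theta'}$. Summing over the plates gives

$$E(Z_\theta Z_{\theta'})\le C\sum_QE\big[3^{Y_\theta+Y_{\theta'}}(1+\nu)^{-d/2}(1+\nu_Q)^{-d/2}\big].$$

Here $\nu$ is binomial with mean $nP(B)$. Given $R_n(\theta)$, the variable $\nu_Q$ is binomial with mean at least $cn\delta$. Hölder's inequality yields (4.3). □
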